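\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Dimension-Free Threshold for Weak Identification of Autoregressive Processes on Grassmann Manifolds of Proportional Rank}
\author{Claude}
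\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many transitions of an AR(1)-process on $\Gr_{n,k}$ are needed to estimate its parameter $\Phi\in O(n)$ with non-vanishing correlation as $n\to\infty$. The ratio $k/n$ stays away from $0$ and $1$, the initial state is uniform, and the noise is isotropic. Suppose each step retains correlation at least $\rho>0$ with the noiseless prediction. We show that a polynomial-time estimator succeeds from $N\le n^{1/30}$ transitions once $(N-1)\rho^2\ge\lambda$ for a fixed $\lambda>1$. This holds for every $\Phi$ whose first $2N$ powers have small trace, which includes most of $O(n)$. For Haar distributed $\Phi$ the bound is sharp at both ends of the noise range. Two transitions never suffice, so exactly three are needed when $\rho>1/\sqrt2$. For matrix Langevin noise and $N\to\infty$, every estimator fails if $N\rho^2$ has a limit below $1$.
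\end{abstract}

\section{Introduction}

A multi-antenna channel is often known only through the subspace it spans, so that successive measurements form a time series on a Grassmann manifold. Building on Xavier and Manton \cite{XM}, Figueras and Persson \cite{FP} modeled such a series by rotating the current subspace with an unknown $\Phi\in O(n)$ and then perturbing it. They proposed to estimate $\Phi$ by conjugate gradient descent on an approximate least squares objective, and studied the error by simulation.

The parameter has about $n^2/2$ degrees of freedom, and a physical system keeps the same dynamics only for a limited time. How long must one watch before anything can be said about $\Phi$? Can that limit be reached by a feasible computation, with no initial guess?

We study these questions as $n\to\infty$ with $k/n$ bounded away from $0$ and $1$, for isotropic noise and a uniform initial state. The goal is \emph{weak identification}: an estimate whose expected squared correlation with $\Phi$ does not tend to zero. Let $N\le n^{1/30}$ be the number of observed transitions, and suppose each state has correlation at least $\rho>0$ with its noiseless prediction. Theorem \ref{thm:upper} shows that a polynomial-time estimator succeeds whenever
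\begin{equation}\label{eq:KS}
(N-1)\rho^2\ge\lambda>1,\qquad\lambda\text{ fixed}.
\end{equation}
The dimension does not appear in \eqref{eq:KS}, and the estimator uses no knowledge of the noise. The guaranteed squared correlation is explicit and tends to $1$ as $\lambda\to\infty$. For $k=n/2$ it is $(1-1/\lambda)^2$. The theorem holds for every $\Phi$ with $|\Tr\Phi^j|\le n^{1/4}$ for $1\le j\le 2N$. This covers all but a vanishing fraction of $O(n)$, but not the parameters near the identity simulated in \cite{FP}.

For Haar distributed $\Phi$ we prove two converses, which apply to all estimators regardless of cost. By Proposition \ref{prop:two}, two transitions never suffice, so for $\rho>1/\sqrt2$ the minimal number is exactly three. By Theorem \ref{thm:lower}, for matrix Langevin noise and $N\to\infty$, the constant $1$ in \eqref{eq:KS} is a sharp threshold. We do not prove that \eqref{eq:KS} is optimal for each fixed $N\ge3$.

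We know of no earlier threshold result for this model. Abuqrais and Pigoli \cite{AP} prove consistency as $N\to\infty$ for a different, mean-reverting autoregression on a fixed manifold. Noiseless alignment of tuples of subspaces is studied in \cite{KMW}. Since a subspace determines its frame only up to $O(k)$, our problem is related to group synchronization \cite{Li,PWBM}. There the number of group elements is large compared with their dimension, while here it may be three.

Condition \eqref{eq:KS} has the form of the Kesten--Stigum bound \cite{KS} on the $N$-regular tree. The idea of reaching such a bound by non-backtracking or self-avoiding walks comes from community detection \cite{BLM,Krz,Mas,MNS}, and estimation from two moments of a walk statistic follows Hopkins and Steurer \cite{HS}. Our walks are words in the observed projections. They act on matrices, as in the theory of quantum expanders \cite{BC,Has}. For words of fixed length, covariances of traces are described by second order freeness \cite{MP}. The main step here, Lemma \ref{lem:count}, controls sums over all words of length $\log^2n$ at the correct exponential rate in $\rho$, along a single dependent trajectory. The lower bound is an entropy form of the second moment method of \cite{BMVVX,PWBM}.

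Section \ref{sec:model} defines the model. Sections \ref{sec:upper} and \ref{sec:lower} prove the two main theorems, and Section \ref{sec:alg} discusses computation. The facts we use about Haar measure are collected in Appendix \ref{app}.

\section*{Notation}
\begin{itemize}
\item $\Gr_{n,k}$, the orthogonal projections of rank $k$ in $\mathbb R^n$, $n\ge3$, with uniform law $\mu$.
\item $\Phi\cdot P=\Phi P\Phi^T$, the action of $O(n)$.
\item $\alpha=k/n$, always in $[\alpha_0,1-\alpha_0]$ for a fixed $\alpha_0>0$.
\item $C$, a constant depending only on $\alpha_0$, which may change from line to line.
\item $\ip AB=\frac1n\Tr(A^TB)$ and $|A|^2=\ip AA$. The operator norm is $\|A\|$.
\item $\|\T\|_\HS$, the Hilbert--Schmidt norm of a linear map $\T$ on $\mathbb R^{n\times n}$.
\item $d=(n-1)(n+2)/2$, the dimension of the space of traceless symmetric matrices.
\item $\E$, ordinary expectation, and $\KL$, relative entropy.
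\end{itemize}

\section{AR-Processes on Grassmann Manifolds}\label{sec:model}

For $P\in\Gr_{n,k}$ put
\[
\bar P=\frac{P-\alpha I}{\sqrt{\alpha(1-\alpha)}},\qquad b=\frac{1-2\alpha}{\sqrt{\alpha(1-\alpha)}}.
\]
Then
\begin{equation}\label{eq:quad}
\Tr\bar P=0,\qquad|\bar P|=1,\qquad\|\bar P\|\le C,\qquad\bar P^2=I+b\bar P.
\end{equation}

\begin{definition}
A Markov kernel $K$ on $\Gr_{n,k}$ is \emph{isotropic} if $K(O\cdot P,O\cdot\mathcal B)=K(P,\mathcal B)$ for all $O\in O(n)$, all $P$ and all Borel sets $\mathcal B$. The \emph{AR(1)-process} with parameter $\Phi$ and noise $K$ is the Markov chain with
\[
Z_0\sim\mu,\qquad Z_\ell\sim K(\Phi\cdot Z_{\ell-1},\,\cdot\,),\quad 1\le\ell\le N.
\]
The \emph{correlation} of step $\ell$ is $\rho_\ell=\ip{\bar Z_\ell}{\Phi\bar Z_{\ell-1}\Phi^T}\le1$.
\end{definition}

\begin{remark}
This includes the process $Z_\ell=\exp_{\Phi\cdot Z_{\ell-1}}(\varepsilon_\ell)$ of \cite{FP} with i.i.d.\ isotropic $\varepsilon_\ell$. If $\vartheta_i$ are the principal angles of a step, then
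\[
\rho_\ell=1-\frac{n}{k(n-k)}\sum_i\sin^2\vartheta_i\ge1-\frac{n\|\varepsilon_\ell\|^2}{k(n-k)}.
\]
For example, Gaussian noise of variance $\sigma^2/n$ per tangent coordinate gives $\rho_\ell\ge1-\sigma^2-o(1)$ with probability tending to one.
\end{remark}

The parameters $\Phi$ and $-\Phi$ define the same process, so we measure success by a squared correlation.

\begin{definition}
An \emph{estimator} is a non-zero $n\times n$ matrix $V$ that is a function of $Z_0,\dots,Z_N$ and of independent randomness. Its \emph{score} is
\[
R(V,\Phi)=\ip V\Phi^2/|V|^2\in[0,1].
\]
A sequence of models is \emph{weakly identifiable} if some estimators satisfy $\liminf_{n\to\infty}\E R(V,\Phi)>0$ when $\Phi$ is Haar distributed on $O(n)$.
\end{definition}

The traceless symmetric matrices form an irreducible representation of $O(n)$. Hence the covariance of $\bar P$ under $\mu$ is $1/d$ times the identity on that space. Taking the trace of the compression of $A\mapsto UAU^T$ gives, for every matrix $U$,
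\begin{equation}\label{eq:mean}
\int\ip{\bar P}{U\bar PU^T}\,d\mu(P)=\frac{(\Tr U)^2+\Tr(U^2)-2|U|^2}{2d}.
\end{equation}
With $U=\Phi^TV$ and $|V|=1$, the right side is $R(V,\Phi)+O(1/n)$. So the score also measures the average inner product between the predicted and the true noiseless image of a new uniform state.

\section{Identification by Non-Backtracking Words}\label{sec:upper}

A word $w=w_1\cdots w_r$ in the letters $1,\dots,N$ is \emph{reduced} if neighboring letters differ. For a family $Y_1,\dots,Y_N$ of matrices or numbers, write $Y_w=Y_{w_1}\cdots Y_{w_r}$.

\begin{definition}\label{def:est}
Let $Y_i=\bar Z_i$, $X_i=\bar Z_{i-1}$ and $m=\lceil\log^2n\rceil$. Define
\[
\T(V)=\sum_{w\text{ reduced of length }m}Y_wVX_w^T.
\]
Let $e_{xy}$ be the matrix units, scaled so that $|e_{xy}|=1$. The estimator $\hat\Phi$ equals $\T(e_{xy})$ with probability $|\T(e_{xy})|^2/\|\T\|_\HS^2$. If $\T=0$, put $\hat\Phi=I$.
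\end{definition}

We analyze $\hat\Phi$ for parameters in
\[
\mathcal G_{n,N}=\{\Phi\in O(n):|\Tr\Phi^j|\le n^{1/4}\text{ for }1\le j\le2N\}.
\]
By \eqref{eq:DE} and Markov's inequality, the Haar measure of $\mathcal G_{n,N}$ is $1-O(N^2n^{-1/2})=1-o(1)$ when $N\le n^{1/30}$.

The dependence along the trajectory is handled by passing to a frame that moves with $\Phi$.

\begin{lemma}\label{lem:frame}
Fix $\Phi$. Let $(W_\ell)$ be the Markov chain with kernel $K$ and $W_0\sim\mu$, and let $O$ be an independent Haar element of $O(n)$. Then $(\Phi^\ell O\cdot W_\ell)_{0\le\ell\le N}$ has the law of $(Z_\ell)_{0\le\ell\le N}$.
\end{lemma}

\begin{proof}
By isotropy, both $\Phi^{-\ell}\cdot Z_\ell$ and $O\cdot W_\ell$ are Markov chains with kernel $K$ and initial law $\mu$.
\end{proof}

We condition on the matrices $A_\ell=\bar W_\ell$ and write $\E_O$ for the remaining expectation. With $X_i'=\Phi X_i\Phi^T$,
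\begin{equation}\label{eq:frame}
Y_i=\Phi^iOA_iO^T\Phi^{-i},\qquad X_i'=\Phi^iOA_{i-1}O^T\Phi^{-i},\qquad\rho_i=\ip{A_i}{A_{i-1}}.
\end{equation}
In Lemmas \ref{lem:growth}--\ref{lem:second} we fix $\lambda>1$ and assume
\begin{equation}\label{eq:standing}
3\le N\le n^{1/30},\qquad\Phi\in\mathcal G_{n,N},\qquad\rho_i\ge\rho:=\sqrt{\lambda/(N-1)}\ \text{ for all }i.
\end{equation}
We take $n$ large in terms of $\alpha_0$ and $\lambda$. Every $o(1)$ is uniform under these assumptions.

Let $S_r$ be the sum of $\rho_w$ over the reduced words of length $r$, with $S_0=1$. Let $\theta>0$ solve $\sum_i\rho_i/(\theta+\rho_i)=1$.

\begin{lemma}\label{lem:growth}
We have $\theta^2\ge\lambda(N-1)$, $\ \theta^r\le S_r\le2\theta^r$, and $S_{r+1}\ge(N-1)\rho S_r$.
\end{lemma}

\begin{proof}
Since $\rho_i\ge\rho$, we have $\theta\ge(N-1)\rho$, which is the first claim. Put $\pi_i=\rho_i/(\theta+\rho_i)\le1/2$. Consider the chain with initial law $\pi$ that jumps from $i$ to $j\ne i$ with probability $\pi_j/(1-\pi_i)$. It gives a reduced word $w$ of length $r\ge1$ the probability $\theta^{-r}\rho_w(1-\pi_{w_r})$. Summing over $w$ proves the second claim. The third holds because each reduced word has at least $N-1$ extensions.
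\end{proof}

The two moments of $\T$ that we need are sums of products of traces. The next definition covers all the products that occur.

\begin{definition}
A \emph{scheme} consists of the following data.
\begin{enumerate}
\item At most four disjoint sequences of variables, called \emph{strings}.
\item One or two cycles of \emph{slots}, with at least two slots in each cycle and $M\le4m$ slots in all. Each slot $s$ belongs to a variable and carries traceless matrices $B_s(1),\dots,B_s(N)$ with $|B_s(i)|\le1$ and $\|B_s(i)\|\le C$.
\item At most two strings that are declared \emph{paired}. Each of their variables has exactly two slots, the first with $B_s(i)=A_i$ and the second with $B_s(i)=A_{i-1}$. Along a paired string the first slots are consecutive on a cycle, in either direction, and so are the second slots. The variables of the other strings are \emph{free}.
\item A set of \emph{assignments} of letters to the variables. In each of them every string is a reduced word, and cyclically neighboring slots receive different letters.
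\end{enumerate}
If $i_s$ is the letter at slot $s$, the \emph{value} of an assignment is
\[
F=\E_O\prod_{\text{cycles}}\Tr\prod_s\Phi^{i_s}OB_s(i_s)O^T\Phi^{-i_s}.
\]
A scheme with $f$ free and $h$ paired variables has \emph{size} $\Omega=(N-1)^f\theta^h$.
\end{definition}

We expand $F$ by the Weingarten formula \eqref{eq:wg}. Each slot has two \emph{ends}, its factors $O$ and $O^T$. Let $i(e)$ be the letter of the slot of the end $e$. Between neighboring slots lies a \emph{gap}, which holds a power of $\Phi$. Let $\sigma$ exchange the two ends of each slot, and let $\gamma$ exchange the two ends adjacent to each gap. Column indices of $O$ are contracted across slots, and row indices across gaps. Therefore
\[
F=\sum_{p,q}F_{p,q},\qquad F_{p,q}=\Wg(p,q)\prod_{\text{loops of }p\cup\gamma}\Tr(\cdots)\prod_{\text{loops of }q\cup\sigma}\Tr(\cdots),
\]
where $p,q$ are pairings of the $2M$ ends. In these traces, crossing a gap from $e$ to $\gamma e$ contributes $\Phi^{i(\gamma e)-i(e)}$, and crossing a slot contributes its matrix or the transpose.

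A \emph{term} is an assignment together with $p$ and $q$. Put $\delta(e)=i(pe)-i(e)$. The \emph{defects} of a term are
\begin{itemize}
\item the ends $e$ with $pe\ne qe$;
\item the slots whose loop does not have exactly two slots;
\item the gaps $\{e,\gamma e\}$ whose loop does not have exactly two gaps, or for which $\delta(e)\ne\delta(\gamma e)$.
\end{itemize}
A slot is \emph{good} if neither it nor either of its ends is a defect. The other slot in its loop is then its \emph{partner}. A paired variable is \emph{loose} if its first slot is not good. It is \emph{self-matched} if its first slot is good and has its second slot as partner. Otherwise it is \emph{linked}.

A self-matched variable ranges freely but costs a factor $\rho_i$, so it contributes about $\theta$. Linked variables determine one another, so each contributes at most $\sqrt{N-1}$. Condition \eqref{eq:KS} makes the first quantity the larger one.

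\begin{lemma}\label{lem:count}
In every scheme the following bounds hold.
\begin{enumerate}
\item[(i)] The sum of $|F_{p,q}|$ over terms with at least one defect is at most $Cm^6n^{-1/30}\Omega$.
\item[(ii)] For $j\ge0$, the sum of $|F_{p,q}|$ over terms with no defect and at least $j$ linked variables is at most $Cm^2N^2\lambda^{-j/2}\Omega$.
\end{enumerate}
In particular, the sum of $|F|$ over all assignments is at most $Cm^2N^2\Omega$.
\end{lemma}

\begin{proof}
\emph{Step 1: the size of a term.} We claim that a term with $g$ defects satisfies
\begin{equation}\label{eq:term}
|F_{p,q}|\le2(Cn^{-1/6})^g\prod_{x\text{ self-matched}}\rho_{i(x)},
\end{equation}
where $i(x)$ is the letter of the variable $x$. Since $3M^2\le n^{1/3}$, Lemma \ref{lem:wg} bounds $|\Wg(p,q)|$ by $2n^{-M}$ times a factor $n^{-1/6}$ for each defective end. Distribute $n^{-M}$ by giving $n^{-1/2}$ to each of the $M$ slots and $M$ gaps. The loops then contribute as follows.
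\begin{itemize}
\item A loop with $j\ge3$ slots or gaps contributes at most $C^jn^{1-j/2}\le(Cn^{-1/6})^j$.
\item A loop with one slot vanishes, because the matrix is traceless.
\item A loop with two slots contributes at most $1$, by Cauchy--Schwarz. For a self-matched variable with letter $i$ it contributes exactly $\rho_i$.
\item A loop with one gap holds $\Phi^j$ with $0<|j|<N$, and contributes at most $n^{-1/4}$.
\item A loop with two gaps, one of them $\{e,\gamma e\}$, contributes $n^{-1}\Tr\Phi^{\delta(e)-\delta(\gamma e)}$. This is $1$ if the exponent vanishes. Otherwise both gaps are defects, and its modulus is at most $n^{-3/4}$.
\end{itemize}
The last two cases use $\Phi\in\mathcal G_{n,N}$. This proves \eqref{eq:term}.

\emph{Step 2: the number of pairings.} View each cycle as a circular arrangement of slots, ends and gaps, with $4M$ objects in all. Deleting a set $\mathcal D$ of $g$ defects leaves at most $g+2$ arcs, where an intact cycle counts as an arc. On the ends in an arc we have $p=q$. Across a non-defective slot $q\sigma e=\sigma qe$, and across a non-defective gap $p\gamma e=\gamma pe$. So the value of $p$ at one end of an arc determines $p$ and $q$ on the whole arc. Moreover $\delta$ is constant on the arc: across gaps by the definition of a defect, and across slots because $i\circ\sigma=i$.

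We specify $\mathcal D$, one value of $p$ on each arc, and both $p$ and $q$ at each defective end. This shows that the number of triples $(p,q,\mathcal D)$ arising from terms with $g$ defects is at most
\[
(4M)^g(2M)^{g+2}(2M)^{2g}\le(4M)^{4g+2}.
\]
The values of $\delta$ on the arcs can be chosen in at most $(2N)^{g+2}$ ways.

\emph{Step 3: the sum over assignments.} Fix all these data. They determine which paired variables are self-matched, linked and loose. Let there be $h_1,h_2,h_3$ of these, respectively. Each defect spoils at most one slot, so $h_3\le g$.

The defects cut the first slots of the paired strings into at most $g+2$ pieces. As we advance through a piece, the partner moves one slot at a time in a fixed direction around a cycle. So does the second slot of the current variable, without visiting any slot twice. Two such motions coincide either always or at most twice. Hence
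\begin{equation}\label{eq:runs}
\text{in each piece, either all or at most two of the good slots are self-matched.}
\end{equation}
The self-matched variables thus form at most $2(g+2)$ runs along the strings.

Join each linked variable to the variable that owns the partner of its first slot. That is a different variable, and it is not self-matched. The difference of the two letters is a prescribed value of $\delta$. In each component of the resulting graph, one letter therefore determines all the others. Components that contain linked variables have at least two vertices, so at least $h_2/2$ variables are determined in this way.

Now sum over the variables in order along the strings. A run of $r$ self-matched variables, with its weights from \eqref{eq:term}, contributes at most $S_r\le2\theta^r$. Any other variable has at most $N-1$ choices, or $N$ if it begins a string. It has at most one choice if an earlier variable lies in its component. The weighted number of assignments is therefore at most
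\[
C\,4^{g+2}\theta^{h_1}(N-1)^{f+h_3+h_2/2}\le C(4N)^g\lambda^{-h_2/2}\Omega,
\]
where we used $\theta\ge1$ and $N-1\le\theta^2/\lambda$.

Combining the three steps, the terms with $g$ defects and $h_2\ge j$ contribute at most
\[
Cm^2N^2\big(Cm^4N^2n^{-1/6}\big)^g\lambda^{-j/2}\Omega.
\]
The case $g=0$ is (ii). Summing over $g\ge1$ and using $N^4n^{-1/6}\le n^{-1/30}$ gives (i).
\end{proof}

\begin{lemma}\label{lem:first}
We have $\E_O\ip\Phi{\T\Phi}=(1+o(1))S_m$.
\end{lemma}

\begin{proof}
By definition, $n\ip\Phi{\T\Phi}=\sum_w\Tr\big(Y_w(X'_w)^T\big)$. Write $Y_iX_i'=\rho_iI+D_i$, so that $\Tr D_i=0$. Apply this identity repeatedly at the middle of the product. Then, using cyclicity of the trace, apply its transpose at the outside. The result is
\begin{multline*}
\Tr\big(Y_w(X'_w)^T\big)=n\rho_w+\sum_{1\le j<l\le m}\rho_{w_1\cdots w_{j-1}}\,\rho_{w_{l+1}\cdots w_m}\\
\times\Tr\big(D_{w_j}^TY_{w_{j+1}}\cdots Y_{w_{l-1}}D_{w_l}X'_{w_{l-1}}\cdots X'_{w_{j+1}}\big).
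\end{multline*}
Fix $j<l$. After dividing the matrices $D_i$ by a constant, \eqref{eq:frame} shows that the last trace belongs to a scheme with one cycle. Its paired string is $w_{j+1}\cdots w_{l-1}$, and $w_j,w_l$ are free. By Lemmas \ref{lem:growth} and \ref{lem:count}, its expected contribution, summed over $w$, has modulus at most
\[
S_{j-1}S_{m-l}\cdot Cm^2N^4\theta^{l-j-1}\le Cm^2N^4S_m.
\]
The total over $j,l$ is at most $Cm^4N^4S_m=o(nS_m)$.
\end{proof}

Put
\[
\Gamma(\lambda)=\sum_{r\ge0}(1+b^2r)\lambda^{-r}=\frac{\lambda(\lambda-1+b^2)}{(\lambda-1)^2}.
\]

\begin{lemma}\label{lem:second}
We have $\E_O\|\T\|_\HS^2\le(\Gamma(\lambda)^2+o(1))S_m^2$.
\end{lemma}

\begin{proof}
Conjugation by $\Phi$ preserves traces, so
\[
\|\T\|_\HS^2=\sum_{w,w'}\Tr(Y_w^TY_{w'})\,\Tr\big((X'_w)^TX'_{w'}\big).
\]
For words $a,c$ of lengths $r,r'$, let $a^{(j)}=a_r\cdots a_{r-j+1}\cdots a_r$ and $c^{(l)}=c_1\cdots c_l\cdots c_1$ be the palindromes of lengths $2j-1$ and $2l-1$. Let $a^{(0)}$ and $c^{(0)}$ be empty. Put $b_0=1$ and $b_j=b$ for $j\ge1$. Induction with \eqref{eq:quad} gives
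\begin{equation}\label{eq:pal}
Y_a^TY_a=\sum_{j=0}^rb_jY_{a^{(j)}},\qquad Y_cY_c^T=\sum_{l=0}^{r'}b_lY_{c^{(l)}},
\end{equation}
and likewise for $X'$.

\emph{The case $w=w'$.} Using both identities in \eqref{eq:pal},
\[
\Tr(Y_w^TY_w)=n+b^2\sum_{j<l}\Tr(Y_{w_j}Y_{w_{j+1}}\cdots Y_{w_l}\cdots Y_{w_{j+1}}).
\]
Multiply this by the same formula for $X'$. The traces that occur belong to schemes with the single free string $w$. By Lemmas \ref{lem:count} and \ref{lem:growth}, these pairs contribute at most
\[
Cn^2m^6N^2(N-1)^m\le Cn^2m^6N^2\lambda^{-m}S_m^2=o(S_m^2),
\]
since $m\ge\log^2n$.

\emph{The case $w\ne w'$.} There is a unique way to write $w=auc$ and $w'=au'c$ so that $u,u'$ have length $t\ge1$, different first letters and different last letters. Here $r+t+r'=m$. By \eqref{eq:pal},
\[
\Tr(Y_w^TY_{w'})=\sum_{j,l}b_jb_l\Tr\big(Y_u^TY_{a^{(j)}}Y_{u'}Y_{c^{(l)}}\big).
\]
In each of these traces, cyclically neighboring letters differ. Expand the trace in $X'$ in the same way, with indices $j',l'$. Each of the at most $m^6$ choices of $(r,r',j,l,j',l')$ gives a scheme with two cycles, paired strings $u,u'$ and free strings $a,c$. Its coefficient has modulus at most $C$, and its size is
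\[
\Omega=(N-1)^{r+r'}\theta^{2t}\le\lambda^{-(r+r')}S_m^2.
\]
By Lemma \ref{lem:count}(i), the terms with a defect contribute at most $Cm^{12}n^{-1/30}S_m^2$. By (ii), the defect-free terms with $t\le m/2$ or with at least $m/4$ linked variables contribute at most $Cm^8N^2\lambda^{-m/8}S_m^2$. Both bounds are $o(S_m^2)$.

In any remaining term, each of $u,u'$ has at least three self-matched variables. There are no defects, so by \eqref{eq:runs} all their variables are self-matched. The pairing $p=q$ commutes with $\sigma$ and $\gamma$. It therefore maps the first cycle isomorphically onto the second, sending the slots of $u$ and $u'$ to their copies. This forces $j=j'$ and $l=l'$, and $p$ pairs every end with its copy. For this single pairing, Lemma \ref{lem:wg} gives
\[
F_{p,p}=n^M\Wg(p,p)\,\rho_u\rho_{u'}\rho_{a^{(j)}}\rho_{c^{(l)}}\le(1+o(1))\rho_u\rho_{u'},
\]
and its coefficient is $b_j^2b_l^2$. Given $u,u'$, there are at most $(N-1)^{r+r'}$ choices of $a,c$. So the remaining terms sum to at most
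\[
(1+o(1))\sum_{r+r'<m}(1+b^2r)(1+b^2r')(N-1)^{r+r'}S_{m-r-r'}^2.
\]
By the last claim of Lemma \ref{lem:growth}, $(N-1)^{r+r'}S_{m-r-r'}^2\le\lambda^{-(r+r')}S_m^2$. The lemma follows.
\end{proof}

We can now prove the first main theorem.

\begin{theorem}\label{thm:upper}
Fix $\alpha_0>0$ and $\lambda>1$. There is a sequence $\epsilon_n\to0$ with the following property. Let $\alpha_0\le k/n\le1-\alpha_0$, $3\le N\le n^{1/30}$ and $\Phi\in\mathcal G_{n,N}$. For the AR(1)-process with uniform initial state and any isotropic noise, the estimator of Definition \ref{def:est} satisfies
\[
\E R(\hat\Phi,\Phi)\ge\left(\frac{(\lambda-1)^2}{\lambda(\lambda-1+b^2)}\right)^2\PP\left(\min_{1\le\ell\le N}\rho_\ell\ge\sqrt{\frac\lambda{N-1}}\right)-\epsilon_n.
\]
\end{theorem}

\begin{proof}
The $e_{xy}$ form an orthonormal basis and $|\Phi|=1$. Given the observations, the mean score is therefore
\[
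\frac{\sum_{x,y}\ip{\T e_{xy}}\Phi^2}{\|\T\|_\HS^2}=\frac{|\T^*\Phi|^2}{\|\T\|_\HS^2}\ge\frac{\ip\Phi{\T\Phi}^2}{\|\T\|_\HS^2}.
\]
The lower bound also holds for $\T=0$, with the convention $0/0=0$. Use the representation of Lemma \ref{lem:frame}, in which the $\rho_\ell$ depend only on $(W_\ell)$. On the event in the statement, \eqref{eq:standing} holds. By Cauchy--Schwarz and Lemmas \ref{lem:first} and \ref{lem:second},
\[
\E_O\frac{\ip\Phi{\T\Phi}^2}{\|\T\|_\HS^2}\ge\frac{(\E_O\ip\Phi{\T\Phi})^2}{\E_O\|\T\|_\HS^2}\ge\Gamma(\lambda)^{-2}-o(1).
\]
Off that event the score is non-negative.
\end{proof}

\section{Limits of System Identification}\label{sec:lower}

In this section $\Phi$ is Haar distributed, and estimators may use the law of the noise. The first obstruction is present even without noise.

\begin{prop}\label{prop:two}
If $N\le2$, then $\E R(V,\Phi)\le2/n$ for every isotropic noise and every estimator $V$.
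\end{prop}

\begin{proof}
We may take $N=2$. Any two projections $Z_0,Z_1$ split $\mathbb R^n$ into an orthogonal sum of common invariant subspaces of dimension at most two \cite{Hal}. Choose such a splitting measurably, with projections $E_j$. Put $\Sigma=\sum_j\pm E_j$, with independent uniform signs. Then $\Sigma\in O(n)$ fixes both $Z_0$ and $Z_1$.

Given $Z_0$, $\Phi\cdot Z_0$ and $Z_1$, the matrix $\Phi$ is uniform on a left coset of the stabilizer of $Z_0$. Hence $(\Phi\Sigma,Z_0,Z_1)$ has the law of $(\Phi,Z_0,Z_1)$. Since $\Phi\Sigma\cdot Z_1=\Phi\cdot Z_1$, this remains true when $Z_2$ is adjoined. Taking $|V|=1$ and averaging over the signs,
\[
\E R(V,\Phi)=\frac1{n^2}\E\sum_j\big(\Tr(V^T\Phi E_j)\big)^2\le\frac2n\E\sum_j|V^T\Phi E_j|^2=\frac2n.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:three}
Fix $\rho>1/\sqrt2$ and $N$, and suppose the isotropic noise satisfies $\PP(\rho_1\ge\rho)\to1$. Then the model is weakly identifiable if and only if $N\ge3$.
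\end{cor}

\begin{proof}
The $\rho_\ell$ are identically distributed. For $N\ge3$ apply Theorem \ref{thm:upper} with $\lambda=2\rho^2$, and recall that $\mathcal G_{n,N}$ has Haar measure $1-o(1)$. For $N\le2$ apply Proposition \ref{prop:two}.
\end{proof}

For strong noise we use a standard family from directional statistics \cite{Chi}. For a traceless symmetric matrix $A$, let
\[
\Lambda_A(t)=\log\int\exp\big(td\ip{\bar P}A\big)\,d\mu(P).
\]
Write $\Lambda=\Lambda_{\bar Q}$, which does not depend on $Q\in\Gr_{n,k}$.

\begin{definition}
\emph{Matrix Langevin noise} with concentration $\kappa>0$ is the isotropic kernel whose density with respect to $\mu$ is
\[
\varphi(P,Q)=\exp\big(\kappa d\ip{\bar P}{\bar Q}-\Lambda(\kappa)\big).
\]
\end{definition}

The next lemma shows in particular that $\E\rho_\ell=\Lambda'(\kappa)/d=\kappa+O(\kappa^2)$ for this noise.

\begin{lemma}\label{lem:mgf}
For $t\ge0$,
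\[
\big|\Lambda_A'(t)-td|A|^2\big|\le Ct^2d\,\|A\|\,|A|^2,\qquad\big|\Lambda_A(t)-\tfrac12t^2d|A|^2\big|\le Ct^3d\,\|A\|\,|A|^2.
\]
\end{lemma}

\begin{proof}
Put $h(P)=\ip{\bar P}A$ and $G(P)=|\bar PA-A\bar P|^2$. Let $\partial_{ij}$ be differentiation along the rotation of the coordinate plane $(i,j)$. Direct computation gives
\[
\sum_{i<j}\partial_{ij}^2h=-2nh,\qquad\sum_{i<j}(\partial_{ij}h)^2=\frac2nG.
\]
Let $\mu_t$ be the probability measure proportional to $e^{tdh}\mu$. Integration by parts yields
\[
\Lambda_A'(t)=d\,\mu_t(h)=\frac{td^2}{n^2}\mu_t(G),\qquad\frac{\mu(G)}{n^2}=\mu(h^2)=\frac{|A|^2}d.
\]
Since $G\le C|A|^2$ and $\Lambda_A\ge0$, we have $\KL(\mu_t\|\mu)\le t\Lambda_A'(t)\le Ct^2d|A|^2$. Also
\[
|G(P)-G(Q)|\le C\|A\|\,|A|\,|\bar P-\bar Q|.
\]
Now \eqref{eq:conc} and \eqref{eq:transport} give $|\mu_t(G)-\mu(G)|\le Ct\|A\|\,|A|^2$. This proves the first bound, and the second follows by integration.
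\end{proof}

We turn to the second main theorem.

\begin{theorem}\label{thm:lower}
Let $\alpha_0\le k/n\le1-\alpha_0$ and let $\Phi$ be Haar distributed. Consider the AR(1)-process with uniform initial state and matrix Langevin noise, where $N\kappa^2\le\lambda<1$. Every estimator $V$ satisfies
\[
\E R(V,\Phi)\le\frac C{1-\lambda}\big(N^{-1/4}+n^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
Write $Z=(Z_0,\dots,Z_N)$. Let $\Phi'$ be a conditionally independent copy of $\Phi$ given $Z$, and put $U=\Phi^T\Phi'$. Pairing $V\otimes V/|V|^2$ with $\E[\Phi\otimes\Phi\mid Z]$ and using Cauchy--Schwarz gives
\begin{equation}\label{eq:replica}
\big(\E R(V,\Phi)\big)^2\le\E\ip\Phi{\Phi'}^2=n^{-2}\,\E(\Tr U)^2.
\end{equation}

Let $\nu$ be the law of $(\Phi,\Phi',Z)$. Let $\nu_0$ be the law under which all $N+3$ components are independent and uniform. Put
\[
L_\Phi=\prod_{\ell=1}^N\varphi(\Phi\cdot Z_{\ell-1},Z_\ell),\qquad L=\int L_\Phi\,d\Phi,\qquad H=\sum_{\ell=0}^{N-1}\ip{\bar Z_\ell}{U\bar Z_\ell U^T}.
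\]
Then $d\nu/d\nu_0=L_\Phi L_{\Phi'}/L$. Also $\E\log L\ge0$, since it is a relative entropy.

We first bound $\E H$. By Lemma \ref{lem:mgf},
\[
\KL(\nu\|\nu_0)\le2\E\log L_\Phi\le2N\kappa\Lambda'(\kappa)\le Cd.
\]
Under $\nu_0$, given $U$, the summands of $H$ are independent. Each is a $2$-Lipschitz function of $\bar Z_\ell$, with mean \eqref{eq:mean}. Hence \eqref{eq:conc} and \eqref{eq:transport} yield
\begin{equation}\label{eq:H}
\E H\le\frac N{2d}\big(\E(\Tr U)^2+n\big)+C\sqrt N.
\end{equation}

Next fix $P\in\Gr_{n,k}$, and put $A=\Phi\bar P\Phi^T+\Phi'\bar P\Phi'^T$. Then $|A|^2=2+2\ip{\bar P}{U\bar PU^T}$ and $\|A\|\le C$. By Lemma \ref{lem:mgf},
\begin{align*}
\log\int\varphi(\Phi\cdot P,Q)\varphi(\Phi'\cdot P,Q)\,d\mu(Q)&=\Lambda_A(\kappa)-2\Lambda(\kappa)\\
&\le d\kappa^2\ip{\bar P}{U\bar PU^T}+Cd\kappa^3.
\end{align*}
Let $s=(1+\lambda)/2$ and
\[
J=L_\Phi L_{\Phi'}\exp\big(-d\kappa^2H+\tfrac s2(\Tr U)^2\big).
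\]
Integrate out $Z_N,Z_{N-1},\dots,Z_0$ in turn, and then use \eqref{eq:subg}. This gives
\[
\int J\,d\nu_0\le e^{CdN\kappa^3}(1-s)^{-1/2}.
\]
By Jensen's inequality, $\E\log\big(J/\frac{d\nu}{d\nu_0}\big)\le\log\int J\,d\nu_0$. Dropping the non-negative term $\E\log L$, we obtain
\[
\frac s2\E(\Tr U)^2\le d\kappa^2\,\E H+CdN\kappa^3+\frac12\log\frac2{1-\lambda}.
\]
Insert \eqref{eq:H}, and use $N\kappa^2\le\lambda$ and $\kappa\le N^{-1/2}$. Then
\[
\frac{1-\lambda}4\,\E(\Tr U)^2\le\frac n2+CdN^{-1/2}+\frac12\log\frac2{1-\lambda}.
\]
Thus $n^{-2}\E(\Tr U)^2\le C(1-\lambda)^{-2}(N^{-1/2}+n^{-1})$, and \eqref{eq:replica} finishes the proof.
\end{proof}

\begin{cor}\label{cor:sharp}
Consider matrix Langevin noise with $n,N\to\infty$, $N\le n^{1/30}$ and $N\kappa^2\to\lambda\in[0,\infty)$. If $\lambda<1$, then $\E R(V,\Phi)\to0$ for all estimators $V$. If $\lambda>1$, then
\[
\E R(\hat\Phi,\Phi)\ge\Gamma(\lambda)^{-2}-o(1).
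\]
\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{thm:lower}. For the second, fix $\epsilon\in(0,1)$. Chernoff's bound and Lemma \ref{lem:mgf} give
\begin{align*}
\PP\big(\rho_\ell\le(1-\epsilon)\kappa\big)&\le\exp\big(\Lambda((1-\epsilon)\kappa)-\Lambda(\kappa)+\epsilon(1-\epsilon)d\kappa^2\big)\\
&\le\exp\big(-d\kappa^2(\epsilon^2/2-C\kappa)\big)=o(1/N).
\end{align*}
So for each $\lambda'\in(1,\lambda)$, the probability in Theorem \ref{thm:upper} with $\lambda'$ in place of $\lambda$ tends to one. The Haar measure of $\mathcal G_{n,N}$ also tends to one. Let $\lambda'\uparrow\lambda$.
\end{proof}

\section{Computing the System Parameter}\label{sec:alg}

\subsection{Grassmann Manifolds}

The sum defining $\T$ has $N(N-1)^{m-1}$ terms, but it satisfies a short recursion. One evaluation of $\T$ by Algorithm \ref{alg} takes $O(Nn^3\log^2n)$ arithmetic operations. Hence $\hat\Phi$ is computed in $O(Nn^5\log^2n)$ operations.

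\begin{algorithm}
\caption{Evaluating $\T(V)$ from the observations $Z_0,\dots,Z_N$.}\label{alg}
\begin{algorithmic}[1]
\State Set $V_i=\bar Z_iV\bar Z_{i-1}$ for $1\le i\le N$.
\State Repeat $m-1$ times: set $V_*=\sum_iV_i$, and replace each $V_i$ by $\bar Z_i(V_*-V_i)\bar Z_{i-1}$.
\State Return $\sum_iV_i$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
A single evaluation reaches the same threshold. Let $G$ have independent standard Gaussian coordinates in the basis $e_{xy}$. Given the observations, Cauchy--Schwarz gives
\[
\E_GR(\T G,\Phi)\ge\frac{\big(\E_G|\ip G{\T^*\Phi}|\big)^2}{\E_G|\T G|^2}=\frac2\pi\,\frac{|\T^*\Phi|^2}{\|\T\|_\HS^2}.
\]
So Theorem \ref{thm:upper} holds for the estimator $\T G$ with an extra factor $2/\pi$.
\end{remark}

\begin{remark}
The estimate can be made orthogonal. Suppose $|V|=1$ and $\E R(V,\Phi)\ge r>0$. Take a singular value decomposition $V=\sum_i\varsigma_iu_iv_i^T$, and put $\Psi=\sum_i\eta_iu_iv_i^T\in O(n)$, where the $\eta_i$ are independent signs with means $\min(2r\varsigma_i,1)$. Since $(x-1)_+\le x^2/4$,
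\[
\big|\E_\eta\ip\Psi\Phi-2r\ip V\Phi\big|\le r^2.
\]
As $\E|\ip V\Phi|\ge r$, this gives $\E|\ip\Psi\Phi|\ge r^2$, and so $\E R(\Psi,\Phi)\ge r^4$.
\end{remark}

\subsection{Stiefel Manifolds}

No such threshold occurs when frames are observed. For $Z_0,Z_1\in\St_{n,k}$, the matrix $Z_1Z_0^T$ has score
\[
\alpha\big(\Tr(Z_1^T\Phi Z_0)/k\big)^2.
\]
One transition thus gives weak identification whenever the correlation between $Z_1$ and $\Phi Z_0$ stays bounded below. The threshold on $\Gr_{n,k}$ comes from the loss of the frame.

\appendix
\section{Integration on the Orthogonal Group}\label{app}

Let $p,q$ be pairings of a set of $2M$ elements, viewed as involutions. Define $\Delta(p,q)$ so that $p\cup q$ has $M-\Delta(p,q)$ loops. Then $\Delta(p,q)$ is half the transposition length of $pq$, so $\Delta$ is a metric. A loop with $2j\ge4$ elements adds $j-1$ to $\Delta$. Hence at most $4\Delta(p,q)$ elements satisfy $pe\ne qe$.

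The Weingarten formula \cite{CS} states that, for Haar distributed $O\in O(n)$,
\begin{equation}\label{eq:wg}
\E\prod_eO_{r(e)c(e)}=\sum_{p,q}\Wg(p,q)\,\mathbf 1\{r\circ p=r\}\,\mathbf 1\{c\circ q=c\},
\end{equation}
where $\Wg$ is the inverse of the matrix $(n^{M-\Delta(p,q)})_{p,q}$, provided that matrix is invertible. Finer versions of the next estimate are in \cite{CM}. We include a short proof of the form we use.

\begin{lemma}\label{lem:wg}
If $n\ge3M^2$, then the matrix is invertible, and
\[
|\Wg(p,q)|\le2n^{-M}(3M^2/n)^{\Delta(p,q)},\qquad\Wg(p,p)=n^{-M}\big(1+O(M^2/n)\big).
\]
\end{lemma}

\begin{proof}
Choosing the pairs of $q$ one at a time gives
\[
\sum_qx^{\Delta(p,q)}=\prod_{j=0}^{M-1}(1+2jx)\le e^{M^2x},\qquad x\ge0.
\]
Write the matrix as $n^M(I+B)$. For $t\ge1$ the norm $\|B\|_t=\max_p\sum_qt^{\Delta(p,q)}|B(p,q)|$ is submultiplicative, and $\|B\|_t\le e^{M^2t/n}-1$. For $t=n/(3M^2)$ this is below $1/2$, and the Neumann series gives invertibility and the first bound. Taking $t=1$ gives the second.
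\end{proof}

Let $U$ be Haar distributed on $O(n)$. By \cite{DE},
\begin{equation}\label{eq:DE}
\E(\Tr U^j)^2\le j+1,\qquad1\le j\le n/4.
\end{equation}
The moment $\E(\Tr U)^{2j}$ is the dimension of the space of invariants in $(\mathbb R^n)^{\otimes2j}$. That space is spanned by pairings \cite{Weyl}, so the moment is at most $(2j-1)!!$. Comparison with a Gaussian variable gives
\begin{equation}\label{eq:subg}
\E\exp\big(\tfrac s2(\Tr U)^2\big)\le(1-s)^{-1/2},\qquad0\le s<1.
\end{equation}

Haar measure on $SO(n)$, $n\ge3$, satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ for the Frobenius metric \cite[Chapter 5]{Mec}. Apply Herbst's argument through the map $O\mapsto O\cdot P_0$, for a fixed $P_0$. If $|f(P)-f(Q)|\le L|\bar P-\bar Q|$ on $\Gr_{n,k}$, it gives
\begin{equation}\label{eq:conc}
\log\int e^{t(f-\mu(f))}\,d\mu\le Ct^2L^2/d,\qquad t\in\mathbb R.
\end{equation}
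Finally, suppose $\log\int e^{tf}d\nu_0\le vt^2$ for all real $t$. The variational inequality $t\nu(f)\le\KL(\nu\|\nu_0)+vt^2$, optimized over $t$, gives
\begin{equation}\label{eq:transport}
|\nu(f)|\le2\sqrt{v\KL(\nu\|\nu_0)}.
\end{equation}

\begin{thebibliography}{99}
\small
\bibitem{AP} M. Abuqrais and D. Pigoli. Autoregressive processes on Riemannian manifolds. arXiv:2606.24771 (2026).
\bibitem{BMVVX} J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64 (2018).
\bibitem{BC} C. Bordenave and B. Collins. Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations. \emph{Invent. Math.} 237 (2024).
\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46 (2018).
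\bibitem{Chi} Y. Chikuse. \emph{Statistics on Special Manifolds}. Springer, 2003.
\bibitem{CM} B. Collins and S. Matsumoto. Weingarten calculus via orthogonality relations: new applications. \emph{ALEA} 14 (2017).
\bibitem{CS} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264 (2006).
\bibitem{DE} P. Diaconis and S. N. Evans. Linear functionals of eigenvalues of random matrices. \emph{Trans. Amer. Math. Soc.} 353 (2001).
\bibitem{FP} J.-L. Figueras and A. Persson. Autoregressive processes on Stiefel and Grassmann manifolds. arXiv:2509.24767 (2025).
\bibitem{Hal} P. R. Halmos. Two subspaces. \emph{Trans. Amer. Math. Soc.} 144 (1969).
\bibitem{Has} M. B. Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76 (2007).
\bibitem{HS} S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{Proc. FOCS} (2017).
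\bibitem{KS} H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37 (1966).
\bibitem{KMW} E. J. King, D. G. Mixon and S. Waldron. Testing isomorphism between tuples of subspaces. arXiv:2105.03448 (2021).
\bibitem{Krz} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang. Spectral redemption in clustering sparse networks. \emph{Proc. Natl. Acad. Sci. USA} 110 (2013).
\bibitem{Li} Z. Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410 (2026).
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{Proc. STOC} (2014).
\bibitem{Mec} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{MP} J. A. Mingo and M. Popa. Real second order freeness and Haar orthogonal matrices. \emph{J. Math. Phys.} 54 (2013).
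\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38 (2018).
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573 (2016).
\bibitem{Weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\bibitem{XM} J. Xavier and J. H. Manton. On the generalization of AR processes to Riemannian manifolds. \emph{Proc. ICASSP} (2006).
\end{thebibliography}

\end{document}
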